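# Generalized Wake-Up Without Compare-and-Swap

Claude

*Autonomous unpublished manuscript*

*uttiṣṭhata jāgrata* ("Arise, awake") [16]

### Abstract

In the generalized wake-up problem $J(s_1,\dots,s_n)$, each of $n$ asynchronous processes reports a lower bound on the number of processes awake, and the $k$-th smallest report must be at least $s_k$. The problem requires $\Omega(n+\sum_k\log s_k)$ total work. Algorithms using compare-and-swap meet this bound for the easy instance $J(1,\dots,1,n)$ and the hard instance $J(1,2,\dots,n)$. We ask how much compare-and-swap contributes, and give deterministic wait-free algorithms that use only multi-writer read/write registers of unbounded size. They solve the easy instance with optimal $O(n)$ work and the hard instance with $O(n\log n\,(\log\log n)^3)$ work. Known register constructions give $O(n\log n)$ and $O(n\log^2 n)$, respectively. We also come within a factor $O((\log\log n)^5)$ of the lower bound for every solvable instance with $s_n\le n/2$. All three results follow from one theorem, which lets processes execute a comparator network without ever agreeing on who won a comparison.

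## 1 Introduction

Wake-up problems measure what it costs to learn that other processes have started. The original problem is due to Fischer, Moran, Rudich and Taubenfeld [6]. P. Jayanti [10] used a wait-free version to prove worst-case lower bounds for shared objects. Its generalization $J(s_1,\dots,s_n)$ [12, 13] does the same for total work.

S. Jayanti [12] proved that $J(s_1,\dots,s_n)$ needs $\Omega(n+\sum_k\log s_k)$ work with reads, writes and compare-and-swap (CAS). He matched the bound at the two ends of the family, with $O(n)$ work for the easy problem and $O(n\log n)$ for the hard problem. Both algorithms rely on CAS. The first uses it to let just one process past each node of a tournament, and the second uses it to maintain a counter.

Without CAS, the known deterministic methods lose a logarithmic factor. A tournament of read/write flags can let every process climb to the root, which costs $\Theta(n\log n)$. The counter of Aspnes, Attiya and Censor-Hillel [3] solves the hard problem with $O(n\log^2n)$ work, and the later amortized counter of [4] gives the same bound. We know of no better bounds. The study of wake-up with registers in [11] concerns solvability and space for anonymous processes.

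There is a reason to suspect that the loss is necessary. Every register algorithm for the easy problem has an execution in which *all* processes announce that everyone is awake (Proposition 3.1). Nevertheless, we prove the following for deterministic wait-free algorithms using multi-writer registers of unbounded size.

1. The easy problem has work complexity $\Theta(n)$ (Theorem 5.1).
2. The hard problem, and hence every solvable instance, can be solved with $O(n\log n\,(\log\log n)^3)$ work (Theorem 5.2).
3. Every solvable instance with $s_n\le n/2$ can be solved with $O((n+\sum_k\log s_k)(\log\log n)^5)$ work (Theorem 5.4).

The key is that wake-up does not care which process returns which value. We therefore treat the two outputs of a comparator as virtual processes that real processes may take over from one another. Done naively, this forces a process to check, at every step, for a takeover at every comparator it has passed. Our main construction repeatedly replaces several such checks by one.

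Several ingredients come from earlier work. Alistarh et al. [2] run sorting networks with two-process test-and-set objects as comparators. With the test-and-set of [15], their method already solves the hard problem from registers with $O(n\log n)$ *expected* work. Simulating virtual processes goes back to Borowsky and Gafni [5]. Our takeover step is the write-then-check handshake of Disk Paxos [7], used in the spirit of revocable locks [8]. Our contribution is a deterministic simulation of a whole network whose overhead is polylogarithmic in its depth.

## 2 Model and Preliminaries

There are $n$ deterministic asynchronous processes, numbered $1,\dots,n$. They share atomic multi-writer registers, initially $\bot$, whose number and size are unrestricted. A **step** is one read or write, and an adversary chooses who steps next. A process is **awake** once it has taken a step. Every process takes a step before it returns.

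An algorithm has **work** $W$ if none of its executions has more than $W$ steps. Such an algorithm is wait-free. An algorithm is **write-once** if, in each execution, all writes to the same register write the same value. Logarithms are binary, and bounds involving $\log\log n$ are for $n\ge16$.

**Definition 2.1** (generalized wake-up [12])**.** Let $1\le s_1\le\dots\le s_n\le n$. An algorithm solves $J(s_1,\dots,s_n)$ if it has three properties.

1. **Termination:** each process returns an integer in $[1,n]$ after finitely many of its own steps.
2. **Truthfulness:** when a process returns $k$, at least $k$ processes are awake.
3. **Non-triviality:** for each $k$, fewer than $k$ processes return values below $s_k$.

The **easy problem** is $J(1,\dots,1,n)$ and the **hard problem** is $J(1,2,\dots,n)$.

Running $k$ processes alone shows that solvability requires $s_k\le k$, which we assume throughout. For non-triviality it suffices to check that, when all processes have returned, the $k$-th smallest result is at least $s_k$.

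**Theorem 2.2** ([12], Theorem 3.2)**.** Every wait-free algorithm for $J(s_1,\dots,s_n)$ using read, write and CAS has an execution with $\Omega(n+\sum_k\log s_k)$ steps.

A **comparator** maps two bits $u,v$ to $u\vee v$ and $u\wedge v$. A **comparator network** $\mathcal N$ of depth $D$ on $n$ channels consists of $D$ layers, each applying comparators to disjoint pairs of channels. For $A\subseteq\{1,\dots,n\}$, let $\mathcal N(A)$ be the set of outputs equal to 1 when exactly the inputs in $A$ are 1. This map is monotone and preserves cardinality. The network **sorts** if $\mathcal N(A)=\{1,\dots,|A|\}$ for all $A$.

**Theorem 2.3** (Ajtai, Komlós and Szemerédi [1])**.** There are sorting networks on $n$ channels of depth $O(\log n)$.

## 3 Relays

We first record why a tournament cannot simply eliminate its losers.

**Proposition 3.1.** For $n\ge2$, every wait-free register algorithm for the easy problem has an execution in which all processes return $n$.

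*Proof.* Suppose not. Let each process $i$ publish an input and run the algorithm. If it obtains $n$, it decides the input of process $i+1$ (cyclically), which has been published by truthfulness. Otherwise it decides its own input.

If all processes decide, some obtain $n$ and some do not. So some $i$ obtains $n$ while $i-1$ does not, and nobody selects the input of $i$. This solves $(n-1)$-set agreement wait-free from registers, which is impossible [5, 9, 14]. □

We will use virtual processes instead. A step of a virtual process may be performed by several real processes, some of them very late. The next definition allows for this.

An **agent** is a deterministic state machine whose initial state is not final. A final state carries an integer **result**. Every other state prescribes a **move**, which is a nonempty list of reads and writes. To **try** a move is to perform its operations in order, stopping at the end of the list or after the first read that returns a value other than $\bot$. The responses determine the next state. Moves are not atomic. An ordinary process is an agent whose moves have length one.

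**Definition 3.2** (run)**.** A **run** of a set of agents is a finite sequence of operations with responses, partitioned into subsequences called **trials**. Each agent has a **history** $\sigma_0,\dots,\sigma_k$, beginning with its initial state, such that the following hold.

1. Each trial belongs to one agent and one index $i\le k$. It is a possibly unfinished try of the move of $\sigma_i$.
2. For each $i<k$, exactly one trial of index $i$ is **accepted**. It is finished, and its responses lead to $\sigma_{i+1}$. No trial of index $k$ is accepted.
3. Every trial of index $i+1$ begins after the accepted trial of index $i$ ends.

The agent has **made** $k$ moves. It is **awake** if it has a trial, and it has **returned** if $\sigma_k$ is final. The run **respects** a register if each read of that register returns the last value written to it, or $\bot$ if there is none.

An ordinary execution, in which each agent tries each of its moves once, is a run that respects all registers. For write-once algorithms, the extra trials allowed in a run are harmless.

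**Lemma 3.3.** Let $\mathcal G$ be a write-once algorithm, and take a run of its processes that respects its registers. There is an execution of $\mathcal G$ in which each process follows its history, possibly followed by one more write, and only processes awake in the run take steps. Moreover, all writes in the run to the same register agree.

*Proof.* Keep the accepted trial of each read and the earliest trial of each write, and delete all other trials. By condition 3, the kept operations of each process are in program order. Each deleted write repeats an earlier kept write.

Suppose the kept operations of some prefix form an execution of $\mathcal G$. Then all writes in that prefix to any one register agree, so the deleted writes have not changed memory. The next kept operation therefore receives the response it would receive in the execution. The lemma follows by induction. □

**Definition 3.4** (relay)**.** A **relay** for a network $\mathcal N$ on $n$ channels is a construction that takes any $n$ agents, the **guests**, and produces $n$ agents, the **hosts**. Hosts are indexed by inputs and guests by outputs. The relay has **private** registers that the guests do not access. Each host move is of one of two kinds:

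- a **private move** accesses only private registers;
- a **carrying move** consists of operations on private registers followed by a move of a guest.

For every run of the hosts that respects the private registers, we require the following.

- **(R1)** Deleting the operations on private registers from all trials leaves a run of the guests, for a suitable choice of accepted trials. Each accepted guest trial lies within an accepted host trial. All writes to the same private register agree.
- **(R2)** If $A$ is the set of awake hosts, every awake guest belongs to $\mathcal N(A)$.
- **(R3)** Every result returned by a host is the result of some guest that has returned. Also, the hosts that have returned can be matched to distinct guests that have returned, so that each host's result is at least its partner's.

An accepted guest trial is a **switch** unless that guest's previous accepted trial is also the previous accepted guest trial carried by the same host. In particular, a guest's first accepted trial is a switch.

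The relay has **parameters** $(W,M,E,\lambda,\delta)$ if, for all guests and all such runs, with the choice made in (R1):

- the hosts make at most $W+MS$ moves, where $S$ is the number of moves the guests make;
- there are at most $E$ switches;
- private moves have length at most $\lambda$;
- carrying moves contain at most $\delta$ private operations.

The definition assumes nothing about the responses to the guests' reads. We use this freedom in Lemma 4.4.

## 4 Constructing Relays

Fix $0<\varepsilon\le1$ and put $\gamma=\log(16/\varepsilon)$. Since $k+1\le(16/\varepsilon)(1+\varepsilon k/16)$, every $k\ge0$ satisfies

$$8\log(k+1)\le\varepsilon k+8\gamma. \tag{1}$$

Every instance of a construction below uses fresh registers.

### 4.1 Handing over a guest

A guest $g$ is executed in **tenures** $t=1,2,\dots$. The holder of a tenure logs the guest's state and then checks a flag before each guest move. Another agent can end the tenure by raising the flag and then reading the log.

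---
**Algorithm 1** Serving and recovering a guest.

```
procedure Serve(g, t, σ)
    for i = 0, 1, 2, ...
        in one move: write σ to Log[g,t,i]; read Stop[g,t];
                     then, unless σ is final, do g's move in state σ
        if the read of Stop[g,t] returned 1 then return ⊥
        if σ is final then return σ
        σ ← the next state of g

procedure Recover(g, t, σ)          (each operation is a separate move)
    write 1 to Stop[g,t]
    read Log[g,t,j] for j = 1, 2, 4, ... until one is empty
    if j = 1 then ℓ ← 0; return σ
    bisect between j/2 and j to find ℓ such that
        entry ℓ was read nonempty and entry ℓ+1 was read empty
    return the state read from entry ℓ
```
---

**Lemma 4.1.** Consider a sequence of operations that respects the Log and Stop registers of $g$. Suppose these registers are accessed, and moves of $g$ are tried, only within Algorithm 1, by agents whose trials satisfy Definition 3.2. Suppose also that:

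- for each $t$, each procedure is called at most once;
- calls with $t=1$ receive the initial state of $g$;
- calls with $t>1$ begin after Recover$(g,t-1,\cdot)$ returns, and receive the state it returned.

Then the trials of $g$'s moves form a run of $g$, with some number $k_t$ of accepted trials in tenure $t$, such that:

**(a)** In tenure $t$, Serve makes at most $k_t+2$ moves and Recover makes at most $2\log(k_t+1)+3$.

**(b)** The accepted trials of $g$ in tenure $t$ lie within consecutive accepted trials of Serve. All writes to the same Log or Stop register agree.

**(c)** A final state returned by either procedure is the last state in the history of $g$.

**(d)** If Serve$(g,t,\cdot)$ returns before any write to Stop$[g,t]$, it returns a final state. If Recover$(g,t,\cdot)$ then returns, it returns the same state.

*Proof.* Fix $t$. Let $\tau_0$ be the state passed to the tenure, and let $\tau_i$ be the value of $\sigma$ in iteration $i$ of Serve. Log entry $i$ is written only with $\tau_i$, and only after the accepted trials of iterations $0,\dots,i-1$ have ended. So the nonempty entries always form an initial segment.

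If Recover has returned, put $k_t=\ell$. Otherwise $t$ is the last tenure, and we let $k_t$ be the number of iterations whose accepted trial contains a move of $g$. In both cases, the accepted trials of iterations $0,\dots,k_t-1$ exist and contain finished tries of moves of $g$. Declare these tries accepted. This gives (b).

We claim that

$$\text{if any trial of iteration } i \text{ reads } \bot \text{ from Stop}[g,t], \text{ then } i\le k_t. \tag{2}$$

If Recover has not returned, this follows from the definition of $k_t$. If it has, then entries $0,\dots,i$ were nonempty before Stop$[g,t]$ was written, and entry $\ell+1$ was read empty afterwards. Hence $i\le\ell$.

By (2), every trial of $g$ in this tenure starts from one of $\tau_0,\dots,\tau_{k_t}$. For $i\ge1$, a trial from $\tau_i$ begins after the accepted trial that leads to $\tau_i$. Recover returns $\tau_{k_t}$, and does so after all $k_t$ accepted trials have ended. The next tenure begins later, from that state. Concatenating the tenures therefore gives a run of $g$.

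By (2), Serve ends no later than iteration $k_t+1$. Every entry that Recover finds nonempty has index at most $k_t$, so it makes at most $2\log(k_t+1)+2$ reads. This proves (a).

Any state returned by either procedure is some $\tau_i$ with $i\le k_t$, and so lies in the history. This proves (c). In the situation of (d), Serve ends at a final state $\tau_i$ and the log consists exactly of entries $0,\dots,i$. Recover therefore finds $\ell=i$. □

### 4.2 One layer

Consider a comparator with hosts $x$ and $y$. Let $a$ be the guest at its OR output and $b$ the guest at its AND output.

---
**Algorithm 2** The hosts of one comparator.

```
host x
    write 1 to X
    if read(Y) = ⊥ then g ← a else g ← b
    σ ← Recover(g, 1, initial state of g)
    return the result of Serve(g, 2, σ)

host y
    write 1 to Y
    saw ← (read(X) = 1)
    Serve(a, 1, initial state of a)
    if saw then Serve(b, 1, initial state of b)
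    return the largest result among the final states these calls returned
```
---

**Lemma 4.2.** Every network of depth one has a relay with parameters $(O(\gamma n),\,1+\varepsilon,\,2n,\,2,\,2)$.

*Proof.* Use Algorithm 2 at each comparator. On a channel with no comparator, the host serves the guest in a single tenure and returns its result. Lemma 4.1 gives (R1). A move of $b$ is tried only after one host has read the other's flag, which gives (R2).

For (R3), match $x$ to the guest it chooses. Its tenure is never stopped, so Serve returns a final state. For $y$ there are two cases.

- If $x$ has not chosen $a$, then Stop$[a,1]$ is unwritten. So if $y$ has returned, it obtained the final state of $a$. Match $y$ to $a$.
- If $x$ has chosen $a$, its read of $Y$ preceded every write to $Y$. So $y$ reads 1 from $X$, and Stop$[b,1]$ is unwritten. If $y$ has returned, it obtained the final state of $b$. Match $y$ to $b$.

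By Lemma 4.1(c), all results used are results of guests that have returned.

Each comparator has at most three tenures, and each tenure contains at most one switch. Lemma 4.1(a) and (1) bound the number of moves. □

### 4.3 Many layers

**Lemma 4.3** (composition)**.** For $i=1,2$, let $\mathcal N_i$ have a relay with parameters $(W_i,M_i,E_i,\lambda_i,\delta_i)$. Then $\mathcal N_1$ followed by $\mathcal N_2$ has a relay with parameters

$$\bigl(W_1+M_1W_2,\;\; M_1M_2,\;\; E_1+E_2,\;\; \max(\lambda_1,\delta_1+\lambda_2),\;\; \delta_1+\delta_2\bigr).$$

*Proof.* Use the hosts of the second relay as the guests of the first, and call them the middle agents. A run of the hosts induces a run of the middle agents. That run retains all operations on the second relay's private registers, so it respects them and induces a run of the guests. Properties (R1)–(R3) compose, using the monotonicity of $\mathcal N_2$ for (R2). The bounds on moves and lengths follow by substitution.

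It remains to count switches. Let $e$ be an accepted guest trial that is not a switch of the second relay. Then the guest's previous accepted trial $e'$ was carried by the same middle agent $u$, and $u$ carried no accepted guest trial in between.

Consider the accepted trials of $u$ after the one containing $e'$, up to and including the one containing $e$. If none is a switch of the first relay, then the host that carried $e'$ carried them all, with no other accepted middle trial in between. In that case $e$ is not a switch of the composite. These ranges of trials are disjoint for different $e$, so the composite has at most $E_1+E_2$ switches. □

Composition makes $\delta$ grow in proportion to the depth. The next lemma resets $\delta$ and $M$, at a cost that depends only on the number of switches.

**Lemma 4.4** (shortcut)**.** If $\mathcal N$ has a relay with parameters $(W,M,E,\lambda,\delta)$ and $M\le4$, then it has one with parameters

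$$\bigl(W+O(\gamma E),\;\; 1+\varepsilon,\;\; E,\;\; \max(\lambda,\delta+1,2),\;\; 2\bigr).$$

*Proof.* Apply the old relay to **supervisors**, one for each guest $g$, as defined in Algorithm 3. A supervisor finds out which host is carrying it and offers that host a tenure of $g$. The registers Who and Offer$(\cdot)$ are fictitious.

---
**Algorithm 3** The supervisor of guest $g$.

```
σ ← initial state of g;  t ← 0;  p ← read(Who)
while σ is not final
    t ← t + 1                       (round t begins)
    read(Offer(g, t, p, σ))
    q ← read(Who)
    σ ← Recover(g, t, σ)
    p ← q
return the result of σ
```
---

New host $p$ follows the program of old host $p$, with two changes.

1. It replaces each fictitious read by a read of a private register that is never written, and proceeds as though the response were $p$.
2. Suppose it has just made a move that reached a read of Offer$(g,t,p,\sigma)$ naming itself, and it has not yet called Serve$(g,t,\cdot)$. Then it calls Serve$(g,t,\sigma)$ directly, and resumes the old program when that call returns.

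The Log and Stop registers used here are private to the new relay. The bounds on move lengths are immediate.

*Correctness.* Take a run of the new hosts that respects the private registers. Delete the trials of the added calls to Serve, and restore the fictitious reads. A fictitious read is always last in its move, so this gives a run of the old hosts that respects the old private registers. By (R1), it induces a run of the supervisors.

Every offer that is tried comes from a state in a supervisor's history. So for each $g$ and $t$ there is at most one offered pair $(p,\sigma)$, and for $t>1$ it is offered only after Recover$(g,t-1,\cdot)$ has returned $\sigma$. Thus Lemma 4.1 applies and gives (R1).

A guest is awake only if its supervisor is awake, which gives (R2). By Lemma 4.1(c), a supervisor returns only if its guest has returned the same result. This gives (R3).

*Number of rounds.* We show that a supervisor begins no more rounds than it has switches. Its first accepted trial is a switch and precedes round 1.

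Suppose round $t$ is followed by another round. Consider three accepted trials of the supervisor: the read of Who that supplied $p$, the read of Offer$(g,t,p,\sigma)$, and the read of Who in round $t$. Host $p$ carried the first.

Suppose $p$ carried the other two as well. They lie within accepted trials of $p$, so $p$ called Serve$(g,t,\sigma)$ and returned from it before the third trial. This was before any write to Stop$[g,t]$. By Lemma 4.1(d), Recover returned a final state, so there was no further round, a contradiction.

Hence the supervisor has a switch after the first of the three trials and no later than the third. These ranges are disjoint for different $t$, and they exclude the supervisor's first accepted trial. So there are at most $E$ rounds in total.

*Cost.* Each round gives at most one tenure, and each tenure contains at most one switch. The new relay therefore has at most $E$ switches.

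For a round $r$, let $k_r$ be the number of accepted guest trials in its tenure, so that $\sum_r k_r=S$. By Lemma 4.1(a), the supervisors make at most $\sum_r(2\log(k_r+1)+6)$ moves. Using $M\le4$ and (1), the new hosts make at most

$$W+4\sum_r\bigl(2\log(k_r+1)+6\bigr)+\sum_r(k_r+2)\;\le\;W+(1+\varepsilon)S+(8\gamma+26)E$$

moves. □

**Theorem 4.5** (relay theorem)**.** There is a constant $C$ with the following property. Let $\mathcal N$ be a comparator network on $n$ channels of depth at most $D$, where $D\ge2$. Let $\mathcal G$ be a write-once algorithm for $n$ processes with work $S$. Then there is a write-once algorithm $\mathcal N[\mathcal G]$ for $n$ processes with work

$$C\log D\,\bigl(nD\log^2D+S\bigr).$$

To each of its executions there corresponds an execution of $\mathcal G$ satisfying (R2) and (R3), with the processes of $\mathcal N[\mathcal G]$ as hosts and those of $\mathcal G$ as guests.

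*Proof.* Put $h=\lceil\log D\rceil$ and $\varepsilon=1/h$. Pad $\mathcal N$ with empty layers to depth $2^h$. We build relays for blocks of $2^i$ consecutive layers, with parameters

$$(W_i,\;1+\varepsilon,\;2^{i+1}n,\;2i+3,\;2).$$

Lemma 4.2 handles $i=0$, with $W_0=O(\gamma n)$. For a larger block, compose the relays of its two halves and apply Lemma 4.4. This is allowed because $(1+\varepsilon)^2\le4$. It gives the stated parameters, with

$$W_{i+1}\le(2+\varepsilon)W_i+O(\gamma n2^i).$$

Since $(1+\varepsilon/2)^h<2$, we get $W_h=O(\gamma nh2^h)=O(nD\log^2D)$.

Let $\mathcal N[\mathcal G]$ consist of the hosts of the last relay, with the processes of $\mathcal G$ as guests. A finite execution of the hosts induces a run of the guests that respects their registers. Lemma 3.3 turns this run into the required execution of $\mathcal G$. Together with (R1), it also shows that $\mathcal N[\mathcal G]$ is write-once.

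The guests make at most $S$ moves. So the hosts finish at most $W_h+2S$ moves and leave at most $n$ unfinished. Each move has at most $2h+3$ steps. □

## 5 Upper Bounds

In each construction below, termination follows from the work bound. A guest that "returns a constant" first takes one dummy step.

### 5.1 The easy problem

Theorem 4.5 lets $m$ processes act as one while multiplying that one's work by only $O(\log m)$. Recursion then gives a geometric series.

**Theorem 5.1.** The easy problem has a deterministic wait-free register algorithm with work $O(n)$. This is optimal even among algorithms that use CAS.

*Proof.* Fix a constant $m\ge2$ with $C\log m\le m/4$. We define write-once algorithms $\mathcal E_n$ recursively. In $\mathcal E_1$, the process returns 1.

For $n\ge2$, divide the channels into $n'=\lceil n/m\rceil$ nonempty groups of size at most $m$. In each group, a chain of comparators computes the AND of the inputs on the last channel. The resulting network $\mathcal N$ has depth at most $m$.

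The $n'$ guests on the last channels run $\mathcal E_{n'}$. Each returns $n$ if it obtains $n'$, and returns 1 otherwise. All other guests return 1. Call this guest algorithm $\mathcal G$, and put $\mathcal E_n=\mathcal N[\mathcal G]$.

1. **Truthfulness.** Consider the execution up to the moment a host returns $n$. By (R3), some guest has returned $n$, so all $n'$ last-channel guests are awake. By (R2), all hosts are awake.

2. **Non-triviality.** If all hosts have returned, the matching in (R3) is a bijection, so all guests have returned. One of them returned $n$, and so did its host.

3. **Work.** By Theorem 4.5, the work satisfies $T(n)\le An+(m/4)\,T(\lceil n/m\rceil)$ for a constant $A$, and $T(1)=1$. For $n>m$ we have $\lceil n/m\rceil\le2n/m$. Induction gives $T(n)\le(2A+m)n$.

Optimality holds because every process must take a step. □

### 5.2 The hard problem

**Theorem 5.2.** The hard problem, and hence every solvable instance of generalized wake-up, has a deterministic wait-free register algorithm with work $O(n\log n\,(\log\log n)^3)$.

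*Proof.* Apply Theorem 4.5 to a sorting network of depth $O(\log n)$, with guest $k$ returning the constant $k$. The work bound follows with $S=n$.

If a host returns $k$, then guest $k$ has returned by (R3). By (R2), at least $k$ hosts are then awake. Hosts that return less than $k$ are matched to distinct guests among $1,\dots,k-1$, so there are fewer than $k$ of them. □

### 5.3 Other instances

We first solve the hard problem with its values capped.

**Lemma 5.3.** There is a constant $V_0$ such that, for all integers $V\ge V_0$ and $r\ge1$, the $r$-process problem with $s_k=\min(k,V)$ has a write-once algorithm with work $O(r\log V\,(\log\log V)^3)$.

*Proof.* If $r\le V^2$, use the construction of Theorem 5.2. Otherwise, divide the channels into $\lceil r/V^2\rceil$ groups of size at most $V^2$, and sort each group in depth $D=O(\log V)$.

The guests on channels numbered at most $V$ within their groups run the algorithm recursively. There are $r'\le2r/V$ of them. All other guests return $V$. Apply Theorem 4.5.

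A recursive result $k$ shows that $k$ guests are awake, and hence that $k$ hosts are. Any other guest is awake only if more than $V$ hosts in its group are awake. This proves truthfulness.

For $k\le V$, hosts returning less than $k$ are matched to distinct recursive guests returning less than $k$. There are fewer than $k$ of these. The case $k>V$ follows from the case $k=V$.

The work satisfies

$$T(r)\le O(r\log V\,(\log\log V)^3)+C\log D\cdot T(r').$$

Choose $V_0$ so that $2C\log D/V\le1/2$ for all $V\ge V_0$. The bound follows by induction. □

For caps below $V_0$, we use the algorithm with cap $V_0$.

**Theorem 5.4.** Let $J(s_1,\dots,s_n)$ be solvable, with $s_n\le n/2$, and put $\Lambda=n+\sum_k\log s_k$. The problem has a deterministic wait-free register algorithm with work $O(\Lambda\,(\log\log n)^5)$.

*Proof.* Write $L=\log\log n$. The case $s_n=1$ is trivial. For each $j\ge0$ with $2^{2^j}\le s_n$, put

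$$N=\bigl|\{k:s_k\ge2^{2^j}\}\bigr|,\qquad V=\min\bigl(2^{2^{j+1}},s_n\bigr).$$

Then $N\log V\le2\Lambda$. We construct a truthful algorithm $\mathcal A_j$ with work $O(\Lambda L^4)$ whose $k$-th smallest result is at least $\min(k,V)$ for every $k>n-N$.

Let

$$b=\max\bigl(1,\lfloor\min(n/(2N),\log n)\rfloor\bigr),\qquad r=\lfloor n/b\rfloor.$$

Then $r\le4N+2n/\log n$, so $r\log V=O(\Lambda)$. Lemma 5.3 solves the $r$-process problem with cap $V$ using $O(\Lambda L^3)$ work. If $b=1$, take this algorithm as $\mathcal A_j$.

If $b>1$, form $r$ disjoint groups of $b$ channels and sort each group in depth $O(L)$. The $r$ last-channel guests run the capped algorithm and multiply their results by $b$. All other guests return 1. Theorem 4.5 gives an algorithm $\mathcal A_j$ with work $O(\Lambda L^4)$.

A result $bk$ shows that $k$ whole groups are awake, so $\mathcal A_j$ is truthful. Since $b\le n/(2N)$, we have $r\ge2N$ and

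$$b(r-N+1)>n-bN\ge n/2\ge V.$$

When all hosts have returned, at least $N$ guests have returned at least $b\min(r-N+1,V)\ge V$. By (R3), so have at least $N$ hosts.

Finally, let each process run all $O(L)$ algorithms $\mathcal A_j$ in turn and return its largest result. This is truthful. For any $k$ with $s_k\ge2$, choose $j$ with $2^{2^j}\le s_k<2^{2^{j+1}}$. For this $j$ we have $k>n-N$ and $s_k\le\min(k,V)$, which proves non-triviality. □

## 6 Conclusion

Compared with multi-writer registers of unbounded size, CAS saves at most a constant factor in the total work of the easy wake-up problem. It saves at most a factor polynomial in $\log\log n$ for the hard problem and for every solvable instance with $s_n\le n/2$.

Theorem 5.2 also limits wake-up as a lower-bound method. No solvable $n$-process instance requires $\Omega(n\log^2n)$ work from registers. Reductions like those of [12] therefore cannot show that the $O(\log^2n)$ cost of the counters in [3, 4] is optimal.

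Three questions remain. Can registers solve the hard problem deterministically with $O(n\log n)$ work? Does Theorem 5.4 hold without the condition $s_n\le n/2$? Can the same total work be achieved with small registers and $O(\log n)$ steps per process? Our algorithms store whole local states in registers, and we have bounded only their total work.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1), 1983.

[2] D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert and R. Guerraoui. Tight bounds for asynchronous renaming. *J. ACM* 61(3), 2014.

[3] J. Aspnes, H. Attiya and K. Censor-Hillel. Polylogarithmic concurrent data structures from monotone circuits. *J. ACM* 59(1), 2012.

[4] M. A. Baig, D. Hendler, A. Milani and C. Travers. Long-lived counters with polylogarithmic amortized step complexity. *DISC*, 2019.

[5] E. Borowsky and E. Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. *STOC*, 1993.

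[6] M. J. Fischer, S. Moran, S. Rudich and G. Taubenfeld. The wakeup problem. *STOC*, 1990.

[7] E. Gafni and L. Lamport. Disk Paxos. *Distributed Computing* 16(1), 2003.

[8] T. Harris and K. Fraser. Revocable locks for non-blocking programming. *PPoPP*, 2005.

[9] M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46(6), 1999.

[10] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, 1998.

[11] P. Jayanti and S. Toueg. Wakeup under read/write atomicity. *WDAG*, 1990.

[12] S. V. Jayanti. Generalized wake-up: amortized shared memory lower bounds for linearizable data structures (in Telugu). arXiv:2207.07561, 2022.

[13] S. V. Jayanti, R. E. Tarjan and E. Boix-Adserà. Randomized concurrent set union and generalized wake-up. *PODC*, 2019.

[14] M. Saks and F. Zaharoglou. Wait-free $k$-set agreement is impossible: the topology of public knowledge. *SIAM J. Comput.* 29(5), 2000.

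[15] J. Tromp and P. Vitányi. Randomized two-process wait-free test-and-set. *Distributed Computing* 15(3), 2002.

[16] *Kaṭha Upaniṣad*, 1.3.14.
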